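# On the Mean of Global Error Bounds for Randomly Perturbed Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data of a convex inequality $g\le 0$ on $R^n$, that is, the epigraph of the conjugate of $g$, are translated by a Gaussian vector with standard deviation $\sigma$. If the domain of $g$ is bounded, the smallest global error bound (counted as zero for unsolvable systems) has a finite mean, although the reciprocal of the distance to ill-posedness does not. Over all closed proper convex functions whose domain has diameter at most $D$, where $D\ge1$, the supremum of this mean is, up to absolute constants,
$$\sigma^{-1}\min\{D,n^{1/4}\}\,\bigl(1+|\ln (D/n^{1/4})|\bigr).$$
The upper estimate also holds for an error bound that is uniform over a neighborhood of the perturbed data. For solvable inequalities with arbitrary domain, we characterize when the smallest global error bound is integrable over small translations of the data.

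**Key words:** Convex inequality; Global error bound; Smoothed analysis

## 1. Introduction

Hu [7] takes $\mathrm{epi}(g^*)$ as the data of a convex inequality $g\le0$ and asks when the smallest global error bound $\tau(g)$ stays bounded under all small changes of these data. The Slater condition is necessary for this. If $\inf g=-\delta<0$ and all solutions have norm at most $K$, then $\tau(g)\le 2K/\delta$, while the distance to ill-posedness is at most $\delta$. We ask how large $\tau$ is *on average* when $\mathrm{epi}(g^*)$ is translated at random. The estimate $2K/\delta$ gives no answer, since $1/\delta$ is not integrable near the ill-posed data.

The worst-case theory goes back to Luo and Tseng [10]; see [9, 15] for later developments. Probabilistic studies of linear inequalities [4, 5] concern the reciprocal of the distance to ill-posedness. Its mean is infinite, so one estimates its logarithm or discards an exceptional set [1]. For convex inequalities there is a further obstacle. The planar counterexample to the Kurdyka–Łojasiewicz inequality in [3] is a coercive convex function with $\min g=0$ and $\int_0^1\tau(g-\delta)\,d\delta=\infty$. Thus a random constant term alone does not give a finite mean. We know of no earlier finite bound on the mean of $\tau$ for general convex inequalities.

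We show that a random affine term gives a finite mean on the event that the solution set has diameter at most $D$, for every closed proper convex $g$. The estimate is optimal up to an absolute constant, jointly in the dimension, the diameter and the noise, provided that the noise in the constant term is at most $D$ times the noise in the linear term (Theorem 1). For inequalities on the unit ball and a common noise level $\sigma$, the worst mean is of order $\ln(n+1)/\sigma$. We then prove an average-case counterpart of [7, Theorem 1], in which neither the Slater condition for $g$ nor the closedness of $\mathrm{dom}(g^*)$ appears (Theorem 2).

The quantity $n^{1/4}$ is also the order of the largest Gaussian perimeter of a convex set, by results of Ball [2] and Nazarov [12]. Our lower estimates use Nazarov's random construction, with Gaussian vectors as in [11]. The upper estimate restricts $g^*$ to a random segment. Kane [8] used random curves in a similar way to bound Gaussian perimeters.

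## 2. Notation and preliminaries

Let $g$ be a closed proper convex function on $R^n$, with conjugate $g^*$ and recession function $g^\infty$. Norms and distances are Euclidean. Put $S(g)=\{x:g(x)\le0\}$ and $\delta(g)=-\inf g$. The Slater condition means that $\delta(g)>0$. If $S(g)\neq\emptyset$, let
$$\tau(g)=\sup\{d(x,S(g))/g(x):0<g(x)<\infty\},$$
where $\sup\emptyset=0$. The subgradient inequality gives
$$\tau(g)\ge 1/\|v\|\qquad\text{whenever } g(x)>0 \text{ and } v\in\partial g(x).\tag{1}$$
If $\delta(g)>0$ and $S(g)$ is bounded, put $\kappa(g)=\operatorname{diam}S(g)/\delta(g)$.

The neighborhood $B(g,\epsilon_1,\epsilon_2)$ of [7] is obtained by moving each point $(a,b)$ of $\mathrm{epi}(g^*)$ by at most $\epsilon_1$ in $a$ and $\epsilon_2$ in $b$, and taking the supremum of the resulting functions $a^Tx-b$. Each member $\tilde g$ is closed, proper and convex, has the same domain as $g$, and satisfies $|\tilde g(x)-g(x)|\le\epsilon_1\|x\|+\epsilon_2$ there.

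Part (a) of the following lemma is Robinson's estimate [13]. Part (b) is a variant of [7, Lemma 2] with the diameter in place of $K$.

**LEMMA 1.** *Let $\delta=\delta(g)>0$ and $\|x\|\le K$ for all $x\in S(g)$.*

*(a) We have $\tau(g)\le\kappa(g)$.*

*(b) If $\epsilon_1K\le\delta/4$ and $\epsilon_2\le\delta/4$, then $S(\tilde g)\ne\emptyset$ and $\tau(\tilde g)\le4\kappa(g)$ for all $\tilde g\in B(g,\epsilon_1,\epsilon_2)$.*

*Proof.* Let $y$ minimize $g$, and let $0<r=g(x)<\infty$. By convexity, $z=(\delta x+ry)/(\delta+r)$ belongs to $S(g)$, and $x-z=(r/\delta)(z-y)$. This proves (a).

If also $x\in S(\tilde g)$, then
$$r\le\epsilon_1\|x\|+\epsilon_2\le\epsilon_1K(1+2r/\delta)+\epsilon_2\le(\delta+r)/2 .$$
Hence $r\le\delta$ and $\|x-y\|\le2\|z-y\|$. Thus all of $S(\tilde g)$ lies within $2\operatorname{diam}S(g)$ of $y$. Since $\tilde g(y)\le-\delta/2$, the argument for (a), applied to $\tilde g$, $y$ and $\delta/2$, proves (b). □

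For $(p,c)\in R^n\times R$ define
$$g_{p,c}(x)=g(x)-p^Tx+c .$$
The data of $g_{p,c}$ are $\mathrm{epi}(g^*)-(p,c)$, and $\delta(g_{p,c})=g^*(p)-c$. On the open set $\{c<g^*(p)\}$ the map $(p,c)\mapsto S(g_{p,c})$ has closed graph and is inner semicontinuous. Hence $\tau(g_{p,c})$ and the diameter and widths of $S(g_{p,c})$ are lower semicontinuous there, and so measurable.

In integrals and expectations, $\tau(g_{p,c})$ and $\kappa(g_{p,c})$ are taken to be zero off this open set. Apart from the null set $\{c=g^*(p)\}$, this discards exactly the unsolvable systems.

Throughout, $k=n^{1/4}$, $\gamma$ is the standard normal density on $R$, and $C$ denotes positive absolute constants. For $s,t>0$ put
$$H(s,t)=\min\{s,t\}\,\bigl(1+|\ln(s/t)|\bigr).$$
This function is positively homogeneous of degree one.

## 3. The main results

We first compare a Gaussian mean with a mean over a random segment.

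**LEMMA 2.** *Let $p\sim N(0,I)$ in $R^n$ and $\theta=1/(2k^2)$. Let $\xi\sim N(0,(1-\theta)I)$ and $V\sim N(0,2\theta I)$ be independent. Let $F(y)$ and $G(y,v)$ be nonnegative Borel functions. Suppose that for each $y$ there is a unit vector $e$ such that $G(y,v)\ge F(y)$ whenever $|e^Tv|\ge1/(2k)$. Then*
$$E\,F(p)\le15\,E\int_0^1G(\xi+tV,V)\,dt .$$

*Proof.* For $t\in[0,1]$ the vector $Y_t=\xi+tV$ has covariance $\nu_tI$, where $\nu_t=1-\theta+2\theta t^2$. Note that $|\nu_t-1|\le\theta\le1/2$. Given $Y_t=y$, the variable $e^TV$ is normal with variance $2\theta(1-\theta)/\nu_t\ge1/(3k^2)$. It therefore lies in $(-1/(2k),1/(2k))$ with probability at most $\sqrt{3/(2\pi)}<0.7$. Hence
$$E\,G(Y_t,V)\ge0.3\,E\,F(Y_t).$$

The ratio of the density of $Y_t$ to that of $p$ at $y$ is $\nu_t^{-n/2}\exp\bigl((1-1/\nu_t)\|y\|^2/2\bigr)$. If $(\nu_t-1)(\|y\|^2-n)\ge0$, it is at least
$$\exp\Bigl(-\frac n2\bigl(\ln\nu_t-1+1/\nu_t\bigr)\Bigr)\ge\exp\Bigl(-\frac{n(\nu_t-1)^2}{2\nu_t}\Bigr)\ge \exp(-1/4).$$
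For each $y$, this sign condition holds on $[0,1/\sqrt2]$ or on $[1/\sqrt2,1]$. The lemma follows because $0.3\,(1-1/\sqrt2)\exp(-1/4)>1/15$. □

The next lemma treats a single segment. It is essential that no bound on the slope of $\psi$ is assumed.

**LEMMA 3.** *Let $\psi:R\to R$ be convex and $\Lambda>0$. Let $t$ be uniform on $[0,1]$ and let $c$ be an independent standard normal variable. Put*
$$\phi=\psi-c,\qquad \beta_\pm(t)=\inf_{r>0}\frac{\phi(t\pm r)}r,\qquad W=\frac{\min\{\beta_+(t)+\beta_-(t),\Lambda\}}{\phi(t)},$$
*with $W=0$ when $\phi(t)\le0$. Then $W\ge0$ and $E\,W\le C\,H(1,\Lambda)$.*

*Proof.* If $\phi(t)>0$ and $\lambda\in\partial\phi(t)$, then $\beta_\pm(t)\ge\pm\lambda$. So $W\ge0$. Since $\gamma\le1$,
$$\Pr(W>u)\le\Pr(0<\phi(t)<\Lambda/u)\le\Lambda/u\qquad(u>0).\tag{2}$$
We claim that also
$$\Pr(W>u)\le C\Lambda^{1/2}u^{-3/2}\qquad(u\ge\Lambda).\tag{3}$$

Put $r=4/u$, $\eta=\Lambda/u\le1$ and $\Delta(t)=\psi(t+r)-2\psi(t)+\psi(t-r)\ge0$. We have $\beta_++\beta_-\le(\Delta+2\phi)/r$. Hence $W>u$ implies
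$$0<\psi(t)-c<\min\{\Delta(t),\eta\}.\tag{4}$$
The right side does not depend on $c$.

For an integer $j$, the set $\{t\in[0,1]:j\le\psi(t)<j+1\}$ consists of at most two intervals. Let $T$ be one of them, and put $d=r/\sqrt\eta\ge r$. The points of $T$ within $2d$ of an endpoint contribute at most $4d\eta$ to $\int_T\min\{\Delta,\eta\}$. The other points, if any, form an interval with endpoints $t_1<t_2$. By convexity, $\psi$ is $(1/d)$-Lipschitz on $[t_1-d,t_2+d]$. Therefore
$$\int_{t_1}^{t_2}\Delta=\int_0^r\bigl[\psi(t_2+s)-\psi(t_2+s-r)-\psi(t_1+s)+\psi(t_1+s-r)\bigr]ds\le\frac{2r^2}d .$$
Thus $\int_T\min\{\Delta,\eta\}\le6r\sqrt\eta$. For $t\in T$, condition (4) confines $c$ to a subinterval of $[j-1,j+1]$ of length $\min\{\Delta(t),\eta\}$. Consequently
$$\Pr(W>u)\le12\,r\sqrt\eta\,\sum_j\max_{[j-1,j+1]}\gamma,$$
which proves (3).

Suppose that $\Lambda\le1$. Integrating the tail of $W$, with (2) on $[\Lambda,1/\Lambda]$ and (3) on $[1/\Lambda,\infty)$, gives
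$$E\,W\le\Lambda+2\Lambda\ln(1/\Lambda)+C\Lambda .$$

Now suppose that $\Lambda>1$. By (3), the event $\phi(t)<1/\Lambda$ contributes to $E\,W$ at most
$$\Lambda\Pr(0<\phi(t)<1/\Lambda)+\int_\Lambda^\infty\Pr(W>u)\,du\le C .$$
Put $b_\pm=\min\{\max\{\beta_\pm,0\},\Lambda\}$, so that $W\le(b_++b_-)/\phi$ where $\phi>0$. By the reflection $t\mapsto1-t$, it suffices to prove for each fixed $c$ that
$$\int_{\{t\in[0,1]:\ \phi(t)\ge1/\Lambda\}}\frac{b_+(t)}{\phi(t)}\,dt\le C(1+\ln\Lambda).\tag{5}$$

The integrand is at most $1$ outside the set $Q$ on which both $b_+$ and $\phi$ lie in $[1/\Lambda,\Lambda]$. The formula $\beta_+(t)=\inf_{t'>t}\phi(t')/(t'-t)$ shows that $b_+$ is nondecreasing. Also, $[0,1]$ splits into two intervals on which $\phi$ is monotone. So the pair $(\lfloor\log_2b_+\rfloor,\lfloor\log_2\phi\rfloor)$ takes at most $C(1+\ln\Lambda)$ values on $Q$.

Consider the subset of $Q$ where this pair equals $(i,j)$. Any two of its points $t<t'$ satisfy $2^i(t'-t)\le\phi(t')\le2^{j+1}$. Its measure is thus at most $2^{j+1-i}$, and the integrand is at most $2^{i+1-j}$ on it. Each such subset contributes at most $4$, which proves (5). □

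The lower estimates rest on the following form of Nazarov's construction.

**LEMMA 4.** *There are absolute constants $n_0$ and $\alpha>0$ with the following property. For $n\ge n_0$ there are random vectors $v_1,\dots,v_N\in R^n$, independent of $p\sim N(0,I)$, such that for each $s\in[1/k,1]$ the following statements hold together with probability at least $\alpha$. Here $\omega(p)=\max_iv_i^Tp$.*

*(i) $|\|v_i\|^2-1|\le1/8$ for all $i$, and $|v_i^Tv_j|\le1/8$ for all $i\ne j$.*

*(ii) $k\le\omega(p)\le k+3/k$.*

*(iii) $2s\le\omega(p)-v_j^Tp\le5s$ for some $j$.*

*Proof.* Assume $k\ge3$. Take $N=\lceil k/\gamma(k)\rceil$ independent vectors with law $N(0,I/n)$. By Bernstein's inequality each condition in (i) fails with probability at most $2e^{-n/C}$. Since $\ln N=O(\sqrt n)$, the probability of (i) tends to $1$ as $n\to\infty$.

Put $\rho=\|p\|/\sqrt n$. The variables $Z_i=v_i^Tp/\rho$ are independent, standard normal, and independent of $p$. By the central limit theorem, $\Pr(1\le\rho\le1+k^{-2})$ has a positive limit. Since $\Pr(Z_1>z)\sim\gamma(z)/z$ as $z\to\infty$,
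$$\Pr\bigl(k\le\max_iZ_i\le k+1/k\bigr)\to e^{-1/e}-e^{-1}>0.3 .$$
Moreover,
$$N\Pr(k-3s\le Z_1\le k-2s)\ge\gamma(k-2/k)/\gamma(k)=e^{2-2/k^2}>5 .$$
So some $Z_j$ lies in $[k-3s,k-2s]$, except with probability at most $e^{-5}$. For large $n$, these three events and (i) occur together with probability bounded below independently of $n$ and $s$. They imply (ii) and (iii). □

**THEOREM 1.** *Let $n\ge1$ and $D,\sigma_1,\sigma_2>0$. Let $p\sim N(0,\sigma_1^2I)$ and $c\sim N(0,\sigma_2^2)$ be independent.*

*(a) Let $g$ be any closed proper convex function on $R^n$, and let $\mathcal A$ be the event that $\delta(g_{p,c})>0$ and $\operatorname{diam}S(g_{p,c})\le D$. Then*
$$E[\tau(g_{p,c});\mathcal A]\le E[\kappa(g_{p,c});\mathcal A]\le C\,H\Bigl(\frac{n^{1/4}}{\sigma_1},\frac D{\sigma_2}\Bigr).$$
*In particular, this bounds $E\,\tau(g_{p,c})$ if $\operatorname{diam}\mathrm{dom}(g)\le D$.*

*(b) If $\sigma_2\le D\sigma_1$, there is a closed proper convex function $g$ on $R^n$ with $\operatorname{diam}\mathrm{dom}(g)\le D$ and*
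$$E\,\tau(g_{p,c})\ge C^{-1}H\Bigl(\frac{n^{1/4}}{\sigma_1},\frac D{\sigma_2}\Bigr).$$

*Proof.* Replace $g$ by $x\mapsto g(\sigma_2x/\sigma_1)/\sigma_2$ and $(p,c)$ by $(p/\sigma_1,c/\sigma_2)$. This multiplies $\tau$ and $\kappa$ by $\sigma_1$ and diameters by $\sigma_1/\sigma_2$. As $H$ is homogeneous, we may assume that $\sigma_1=\sigma_2=1$.

(a) The first inequality is Lemma 1(a). For the second, suppose first that $\mathrm{dom}(g)$ is bounded, so that $g^*$ is finite. Put $\Lambda=D/k$ and fix $c$. When $g^*(y)>c$, let $w(y,v)$ be the length of the interval $\{v^Tx:x\in S(g_{y,c})\}$, and define
$$F(y)=\frac{\min\{\operatorname{diam}S(g_{y,c}),D\}}{g^*(y)-c},\qquad G(y,v)=2k\,\frac{\min\{w(y,v),\Lambda\}}{g^*(y)-c}.$$
Otherwise put $F=G=0$. Lemma 2 applies, with $e$ the direction of a diameter of $S(g_{y,c})$, or any unit vector when $F(y)=0$.

Take $(\xi,V)$ independent of $c$, and use the notation of Lemma 3 for $\psi(t)=g^*(\xi+tV)$. If $y=\xi+tV$ and $x\in S(g_{y,c})$, then for all real $r$,
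$$\phi(t+r)\ge(y+rV)^Tx-g(x)-c\ge r\,V^Tx .$$
Hence $-\beta_-(t)\le V^Tx\le\beta_+(t)$, and so $G(\xi+tV,V)\le2kW$. We apply Lemma 2 for fixed $c$ and then Lemma 3 for fixed $(\xi,V)$. This gives
$$E\,F(p)\le30k\cdot C\,H(1,\Lambda)=30\,C\,H(k,D),$$
where the mean is over $p$ and $c$. On $\mathcal A$ we have $F(p)=\kappa(g_{p,c})$, so the estimate follows.

For general $g$, add the indicator function of the ball of radius $j$ about the origin. For each $(p,c)\in\mathcal A$ this changes neither the solution set nor $\delta$ once $j$ is large. Fatou's lemma completes the proof of (a).

(b) Now $D\ge1$. We give two constructions.

*First construction.* For $n\ge n_0$, fix a realization of the vectors in Lemma 4 that satisfies (i) and for which (ii) has probability at least $\alpha$. For $n<n_0$, a single unit vector has these properties after $\alpha$ is decreased.

Define $\ell>0$ by $3k\ell e^{1+3\ell}=D$, and put $\mu=k\ell$. Since $1+D/k\le e^{12\ell}$,
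$$\mu\ge\tfrac1{12}\,k\ln(1+D/k).$$
Let $\Psi(t)=e^{\mu t}$ for $t\le3/k+1/\mu$, and continue $\Psi$ along its tangent line beyond that point. Its largest slope is $D/3$. The function $f(y)=\Psi(\omega(y)-k)$ is convex and $(D/2)$-Lipschitz. So $g=f^*$ is closed, proper and convex, $g^*=f$, and $\operatorname{diam}\mathrm{dom}(g)\le D$.

Suppose that $t=\omega(p)-k\in[0,3/k]$ and $0<c<1$. Then $\delta(g_{p,c})=\Psi(t)-c>0$. Let $v_i$ attain $\omega(p)$, and put
$$q=p+v_i/(\mu\|v_i\|^2),\qquad t'=\omega(q)-k\ge t+1/\mu .$$
Let $v_j$ attain $\omega(q)$. The point $x=\Psi'(t')v_j$ belongs to $\partial f(q)$, and therefore
$$g_{p,c}(x)=(q-p)^Tx-f(q)+c\ge\Psi'(t')(t'-t)-\Psi(t')+c\ge c>0 .$$
Here we used that $\Psi'(s)(s-t)-\Psi(s)$ is nondecreasing for $s\ge t$ and vanishes at $s=t+1/\mu$. Since $q-p\in\partial g_{p,c}(x)$, inequality (1) gives $\tau(g_{p,c})\ge\mu\|v_i\|\ge\mu/2$. Hence
$$E\,\tau(g_{p,c})\ge C^{-1}k\ln(1+D/k).$$
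This proves (b) if $D\ge k$. It also proves (b) if $1\le D<k$ and $n<n_0$, since $k/D$ is then bounded.

*Second construction.* Let $1\le D<k$ and $n\ge n_0$, and put $L=D/3$. With the random vectors of Lemma 4, let $g$ equal $Lk$ on the polytope $L\,\mathrm{conv}\{v_1,\dots,v_N\}$ and $+\infty$ elsewhere. Under (i) its domain has diameter at most $D$. We have
$$\delta:=\delta(g_{p,c})=L(\omega(p)-k)-c .$$

Let $1/k\le s\le1/D$, and suppose that (i)–(iii) hold. The values of $c$ for which $Ls/2<\delta\le Ls$ form a subinterval of $[-1,1]$ of length $Ls/2$. Take such a $c$, and let $j$ be as in (iii). Every solution, written as a convex combination $x=L\sum_i\lambda_iv_i$, satisfies
$$L\sum_i\lambda_i\bigl(\omega(p)-v_i^Tp\bigr)\le\delta\le Ls .$$
Thus $\lambda_j\le1/2$. By (i),
$$v_j^T(Lv_j-x)=L\sum_{i\ne j}\lambda_i\bigl(\|v_j\|^2-v_j^Tv_i\bigr)\ge3L/8 ,$$
and so $d(Lv_j,S(g_{p,c}))\ge L/3$. On the other hand, $0<g_{p,c}(Lv_j)\le5Ls$. Hence $\tau(g_{p,c})\ge1/(15s)$.

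This range of $\delta$ therefore contributes at least $\alpha\gamma(1)L/30$ to the integral of $\tau(g_{p,c})$ over the event (i). For $s=2^i/k$ with integers $0\le i\le\log_2(k/D)$, the ranges are disjoint. Summing, we find a realization of the vectors that satisfies (i) and
$$E\,\tau(g_{p,c})\ge C^{-1}D\bigl(1+\ln(k/D)\bigr)=C^{-1}H(k,D).\qquad\square$$

We do not determine the order of the worst mean of $\tau$ when $\sigma_2>D\sigma_1$.

By Lemma 1(b), on $\mathcal A$ the number $4\kappa(g_{p,c})$ is a uniform global error bound over a whole neighborhood of $g_{p,c}$. The radii of this neighborhood are those of [7, Lemma 2] with $\beta=1/2$. So part (a) still holds if the random translation is followed by an arbitrary perturbation of that size.

If $S(g)\neq\emptyset$, a fixed solution remains a solution with probability at least $1/2$. In that case conditioning on solvability at most doubles the upper estimate.

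The theorem also covers systems whose inequalities are perturbed independently. We separate the average of the perturbations from their deviations, a device also used in [6].

**COROLLARY 1.** *Let $g_1,\dots,g_m$ be closed proper convex functions whose domains have a nonempty intersection of diameter at most $D$. Let $(p_i,c_i)$ be independent copies of the pair $(p,c)$ in Theorem 1, and put $h(x)=\max_i\{g_i(x)-p_i^Tx+c_i\}$. Then, counting $\tau(h)$ as zero when $S(h)=\emptyset$,*
$$E\,\tau(h)\le C\sqrt m\;H(n^{1/4}/\sigma_1,\,D/\sigma_2).$$

*Proof.* The average $(\bar p,\bar c)$ is independent of the deviations $(p_i-\bar p,c_i-\bar c)$. Given the deviations, $h=g_{\bar p,\bar c}$ for a fixed closed proper convex $g$ with $\operatorname{diam}\mathrm{dom}(g)\le D$. Apply Theorem 1(a) with $\sigma_1/\sqrt m$ and $\sigma_2/\sqrt m$. □

We end with inequalities whose domain and solution set are arbitrary.

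**THEOREM 2.** *Let $g$ be a closed proper convex function on $R^n$ with $S(g)\ne\emptyset$. The following are equivalent.*

*(a) $S(g)$ is bounded, or $g^\infty$ satisfies the Slater condition, or $\dim\mathrm{dom}(g^*)\le n-2$.*

*(b) For some $\epsilon_1,\epsilon_2>0$, the function $\tau(g_{p,c})$ is Lebesgue integrable over $\{\|p\|\le\epsilon_1,\ |c|\le\epsilon_2\}$.*

*Proof.* Let $M$ be the closure of $\mathrm{dom}(g^*)$. Then $g^\infty$ is the support function of $M$ [14, Theorem 13.3]. Thus $g^\infty$ satisfies the Slater condition exactly when $0\notin M$. A nonempty $S(g_{p,c})$ is bounded exactly when $p\in\operatorname{int}M$ [14, Corollaries 8.7.1 and 14.2.2].

(a) $\Rightarrow$ (b). If $S(g)$ is bounded, then $g^*$ is bounded above by some number $a$ on a ball of radius $2\epsilon_1$ about $0$. Hence $g(x)\ge2\epsilon_1\|x\|-a$. The sets $S(g_{p,c})$ with $\|p\|\le\epsilon_1$ and $|c|\le1$ are therefore uniformly bounded. A Gaussian density is bounded away from zero on these parameters, so Theorem 1(a) gives (b).

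If $p\notin M$, let $z$ be the unit vector pointing to $p$ from its projection on $M$. Then $g^\infty(z)-p^Tz=-d(p,M)$, so
$$g_{p,c}(x+tz)\le g_{p,c}(x)-t\,d(p,M)\qquad(t\ge0).$$
As in [7, Lemma 3], this gives $\tau(g_{p,c})\le1/d(p,M)$. The right side is bounded near $0$ if $0\notin M$, and it is locally integrable if $\dim M\le n-2$.

(b) $\Rightarrow$ (a). Suppose that (a) fails. Then $0$ lies on the boundary $\mathrm{bd}\,M$, and $\dim M\ge n-1$. Let $\epsilon_1,\epsilon_2>0$ and $x^0\in S(g)$. After decreasing $\epsilon_1$, we have $g_{p,c}(x^0)<0$ whenever $\|p\|\le\epsilon_1$ and $-\epsilon_2\le c\le-\epsilon_2/2$. We show that for each such $c$ the integral over $p$ is infinite.

Let $\dim M=n$ and $p\in\operatorname{int}M$ with $\|p\|\le\epsilon_1$. Let $z$ be an outer unit normal of $M$ at a boundary point nearest to $p$. Then $g_{p,c}(x^0+tz)\le t\,d(p,\mathrm{bd}\,M)$ for $t\ge0$. Since $S(g_{p,c})$ is bounded, letting $t\to\infty$ gives
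$$\tau(g_{p,c})\ge1/d(p,\mathrm{bd}\,M).$$
Inside $\{\|p\|<\epsilon_1\}$ choose two balls of equal radius, one in $\operatorname{int}M$ and one disjoint from $M$. The parallel segments joining corresponding points of these balls cross $\mathrm{bd}\,M$, so the integral along each of them diverges. By Fubini's theorem the integral over $p$ is infinite.

Let $\dim M=n-1$, and let $z$ be a unit vector orthogonal to $M$. Then $g^\infty(\pm z)=0$, so $g$ is constant on lines parallel to $z$. Take $p=q+\lambda z$ with $\|p\|\le\epsilon_1$, $q$ in the relative interior of $M$, and $\lambda\ne0$. Choose $x\in\partial g^*(q)$. For every real $t$,
$$-\lambda z\in\partial g_{p,c}(x+tz),\qquad g_{p,c}(x+tz)=g_{p,c}(x)-\lambda t .$$
For suitable $t$ the last value is positive, so (1) gives $\tau(g_{p,c})\ge1/|\lambda|$. The relative interior of $M$ meets every ball about $0$, and the integral over $p$ is again infinite. □

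## References

[1] Amelunxen, D. and Lotz, M. (2017), Average-case complexity without the black swans, *Journal of Complexity* 41, 82–101.

[2] Ball, K. (1993), The reverse isoperimetric problem for Gaussian measure, *Discrete and Computational Geometry* 10, 411–420.

[3] Bolte, J., Daniilidis, A., Ley, O. and Mazet, L. (2010), Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Transactions of the American Mathematical Society* 362, 3319–3363.

[4] Bürgisser, P. and Amelunxen, D. (2012), Robust smoothed analysis of a condition number for linear programming, *Mathematical Programming* 131, 221–251.

[5] Dunagan, J., Spielman, D.A. and Teng, S.-H. (2011), Smoothed analysis of condition numbers and complexity implications for linear programming, *Mathematical Programming* 126, 315–350.

[6] High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics, preprint, arXiv:2612.49211.

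[7] Hu, H. (2003), On uniform global error bounds for convex inequalities, *Journal of Global Optimization* 25, 237–242.

[8] Kane, D.M. (2011), The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, *Computational Complexity* 20, 389–412.

[9] Kruger, A.Y., López, M.A. and Théra, M.A. (2018), Perturbation of error bounds, *Mathematical Programming* 168, 533–554.

[10] Luo, Z.Q. and Tseng, P. (1994), Perturbation analysis of a condition number for linear systems, *SIAM Journal on Matrix Analysis and Applications* 15, 636–660.

[11] Nadimpalli, S. and Pascale, C. (2025), On the maximal Gaussian perimeter of convex sets, revisited, arXiv:2508.20079.

[12] Nazarov, F. (2003), On the maximal perimeter of a convex set in $R^n$ with respect to a Gaussian measure, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, Springer, Berlin, 169–187.

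[13] Robinson, S.M. (1975), An application of error bounds for convex programming in a linear space, *SIAM Journal on Control* 13, 271–273.

[14] Rockafellar, R.T. (1970), *Convex Analysis*. Princeton University Press, Princeton, NJ.

[15] Wei, Z., Théra, M. and Yao, J.-C. (2024), Perturbation analysis of error bounds for convex functions on Banach spaces, arXiv:2410.03687.
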